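# The Complexity of Clustering With Arbitrary Combinations of Must-Link and Cannot-Link Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feasibility problem in constrained clustering asks for a partition that satisfies given constraints and has between $a$ and $b$ clusters. Davidson and Ravi determined its complexity for several forms of must-link (ML) and cannot-link (CL) constraints. We determine it for every finite collection of Boolean combinations of ML and CL constraints and every pair of bounds. The problem is in **P** under any of four explicit conditions and is **NP**-complete otherwise. In particular, for exactly $k\ge 5$ clusters, it is **NP**-complete unless every satisfiable constraint type acts as a conjunction of ML constraints.

We also classify the problem when ML constraints and the cluster level $\epsilon$-constraint are available together with arbitrary further types. The ML and $\epsilon$ combination was known to be hard in the plane with a growing number of clusters. We show that it is hard on a line with two clusters.

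**Keywords:** Constrained clustering, Feasibility, Dichotomy, Surjective constraint satisfaction.

## 1 Introduction and Summary of Contributions

### 1.1 Motivation

The constraint $ML(x,y)$ puts two points in one cluster, and $CL(x,y)$ separates them. Background knowledge often takes a compound form, such as "if $x$ is with $y$, then $u$ is with $v$". A clustering algorithm can enforce such knowledge efficiently only if it can decide whether any clustering satisfies it.

Davidson and Ravi [Davidson and Ravi 2007] showed that this question is easy for conjunctions of ML constraints. They showed that it is **NP**-complete for CL constraints, for ML constraints in conjunctive normal form (CNF), and for ML constraints combined with an $\epsilon$-constraint. The last two reductions use a lower bound on the number of clusters that grows with the input. We ask what happens for all other forms of constraints, and for a fixed number of clusters.

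A **constraint type** $R(x_1,\dots,x_r)$ is a Boolean formula in the atoms $ML(x_i,x_j)$ and $CL(x_i,x_j)$. Equivalently, it is a set of allowed partitions of its $r$ positions. A constraint of type $R$ substitutes points, not necessarily distinct, for the variables.

**Definition 1.1** *Fix a finite set $\Gamma$ of types and bounds $1\le a\le b\le\infty$, with $a$ finite. The problem $\mathrm{Feas}(\Gamma;a,b)$ is as follows.*

*Instance: A nonempty finite set of points and a collection of constraints with types in $\Gamma$.*

*Question: Do the points have a partition into at least $a$ and at most $b$ nonempty clusters that satisfies every constraint?*

The closest earlier work comes from constraint satisfaction and is of three kinds.

1. *No lower bound.* The case $a=1$, $b=\infty$ was classified in [Bodirsky and Kára 2008]. The case $a=1$, $b<\infty$ falls under the finite-domain dichotomy [Bulatov 2017, Zhuk 2020].

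2. *An exact number of clusters.* For $a=b$ we have a surjective constraint satisfaction problem [Bodirsky et al. 2012]. The two-element case is classified in [Creignou and Hébrard 1997]. For larger domains, sufficient conditions for hardness are known [Chen 2014, Chen 2020]. The single type "some two of $x,y,z$ are together" with $a=b=3$ is the no-rainbow problem, which was open for many years until [Zhuk 2021].

3. *Designated points.* For $b=\infty$, there are classifications in which points may be pinned to named clusters [Osipov and Wahlström 2023], or a few constraints from outside $\Gamma$ may be added [Jonsson et al. 2024].

Hardness results of the third kind do not automatically apply to a lower bound, since the auxiliary points of a reduction may supply the required clusters themselves. Indeed, Zhuk gives a relation that is hard with pinned points and easy under surjectivity [Zhuk 2021]. The possible numbers of clusters under constraints like ours have also been studied combinatorially [Dvořák et al. 2010]. To our knowledge, no complexity classification covering all $\Gamma$ was known for any $a\ge3$.

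### 1.2 Summary of Contributions

1. We classify $\mathrm{Feas}(\Gamma;a,b)$ for all $\Gamma$, $a$ and $b$ (Theorem 5.1). It is in **P** in the four cases of Table 1 and is **NP**-complete in all others. Table 2 gives examples.

2. We deduce classifications for exactly $k$ clusters and for bounds given in the input (Corollaries 5.1 and 5.2). The former settles the surjective problem for every finite set of relations on a finite domain that is invariant under all permutations.

3. For every $\Gamma$ containing ML and all bounds, we classify feasibility under $\Gamma$ together with an $\epsilon$-constraint (Theorem 6.1). Every hard case is hard on a line.

| Case | Bounds | Requirement on every type |
|---|---|---|
| (T1) | any | With at most $a$ clusters, it demands only the must-links it implies with at most $b$ |
| (T2) | $b\in\{2,3,4\}$ | With at most $b$ clusters, it is a system of linear equations |
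| (T3) | $a=2<b$ | It is linear on two clusters and is preserved by a specific two-way merge |
| (T4) | $b=\infty$ | It is closed under common refinement |

Table 1: The Tractable Cases (stated formally in Section 3.1)

| Type | In **P** for these bounds, **NP**-complete for all others |
|---|---|
| $CL(x,y)$ | $b\le2$ or $b=\infty$ |
| $ML(x,y)\vee ML(x,z)$ | $a=1$ |
| Some two of $s\ge3$ points are together | $a<s$ |
| Each cluster has an even number of four given points | $a\le2$ |
| Three points are all together or all apart | $a=1$, $b\le3$ or $b=\infty$ |

Table 2: Examples of the Classification

Section 2 gives definitions and the published results that we use. Section 3 presents the algorithms. Section 4 treats constraints that survive the merging of clusters, and Section 5 treats the general case. Section 6 adds cluster level constraints.

## 2 Preliminary Definitions and Terminology

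Write $[k]=\{1,\dots,k\}$ and $[\infty]=\{1,2,\dots\}$. We describe a clustering by a **labeling** of the points, in which points with equal labels share a cluster. For a type $R$ of arity $r$, let $R_k\subseteq[k]^r$ be its set of satisfying labelings. This set is invariant under permutations of the labels. An instance using a type with $R_b=\emptyset$ is infeasible, so *we assume throughout that $R_b\neq\emptyset$ for all $R\in\Gamma$.* Membership in **NP** is immediate for all our problems.

For partitions, $\sigma\le\pi$ means that $\sigma$ refines $\pi$. A partition **joins** a pair if the pair lies within a block. For a given label set, $\langle\pi\rangle$ is the set of labelings that are constant on each block of $\pi$. With at least two labels, $\langle\pi\rangle\subseteq\langle\sigma\rangle$ holds exactly when $\sigma\le\pi$.

**Definition 2.1**

(a) $R_k$ is **plain** if it equals $\langle\pi\rangle$ for some $\pi$, that is, if it is given by a conjunction of ML constraints.

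(b) For $k=2,3,4$, identify $[k]$ with the group $\mathbb Z_2$, $\mathbb Z_3$, $\mathbb Z_2^2$ respectively. $R_k$ is **affine** if it is closed under the coordinatewise operation $x-y+z$.

(c) $R$ is **Horn** if the coarsest common refinement of any two allowed partitions is allowed.

(d) For $k\le b$, a map $h:[k]\to[b]$ **preserves** $\Gamma$ if $h\circ t\in R_b$ for all $R\in\Gamma$ and $t\in R_k$.

(e) $\Gamma$ is **merge-closed on $k$ labels** if, for each $R\in\Gamma$, merging two clusters of a member of $R_k$ always gives a member of $R_k$.

Being Horn is equivalent to preservation of $R_\infty$ by an injective binary operation. We use the **NP**-hardness of 3-SAT and of graph $k$-colorability for fixed $k\ge3$ [Garey and Johnson 1979], and the following results.

**Theorem 2.1**

(a) [Schaefer 1978] *Satisfiability over a finite set of nonempty Boolean relations is **NP**-complete unless one of these operations preserves all the relations: constant $0$, constant $1$, $\wedge$, $\vee$, majority, $x+y+z$.*

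(b) [Bodirsky and Kára 2008] *If some type in $\Gamma$ rejects the constant labelings and some type is not Horn, then $\mathrm{Feas}(\Gamma;1,\infty)$ is **NP**-complete.*

(c) [Zhuk 2021] *For $R=ML(x,y)\vee ML(x,z)\vee ML(y,z)$, the problem $\mathrm{Feas}(\{R\};3,3)$ is **NP**-complete.*

We say that $\Gamma$ **defines** $Q(x_1,\dots,x_s)$ **on $k$ labels** if $Q_k$ is the set of satisfying labelings of a conjunction of $\Gamma$-constraints and ML constraints on $x_1,\dots,x_s$. No auxiliary points are allowed in a definition.

**Lemma 2.1**

(a) *If $\Gamma$ defines $Q$ on $b$ labels, then $\mathrm{Feas}(\Gamma\cup\{Q\};a,b)$ reduces to $\mathrm{Feas}(\Gamma;a,b)$.*

(b) *$\mathrm{Feas}(\Gamma;1,b)$ reduces to $\mathrm{Feas}(\Gamma;a,b)$.*

(c) *If $\Gamma$ is merge-closed on $b$ labels and $j\le a$, then $\mathrm{Feas}(\Gamma;j,j)$ reduces to $\mathrm{Feas}(\Gamma;a,b)$.*

**Proof:** For (a), substitute the definition and identify must-linked points. This leaves the possible numbers of clusters unchanged. For (b), add $a$ unconstrained points.

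For (c), add $a-j$ unconstrained points. A solution with $j$ clusters extends to one with $a$ clusters. Conversely, a solution with at least $a$ clusters has at least $j$ on the original points, and these can be merged down to $j$. ∎

## 3 Efficiently Solvable Cases

### 3.1 Overview

For $R\in\Gamma$, let $\pi_R$ be the partition that joins positions $i$ and $j$ when $t_i=t_j$ for every $t\in R_b$. It records the must-links implied by $R$. The four conditions are as follows.

- **(T1)** For every $R\in\Gamma$, the set $R_a$ equals $\langle\pi_R\rangle$ on the label set $[a]$.
- **(T2)** $b\in\{2,3,4\}$ and every $R_b$ is affine.
- **(T3)** $a=2<b$, every $R_2$ is affine, and $\Gamma$ is preserved by the map $\chi:[b]\to[2]$ that sends $1$ and $2$ to one label and everything else to the other.
- **(T4)** $b=\infty$ and every type is Horn.

### 3.2 The Algorithms

*Case (T1).* For each constraint, impose the must-links of $\pi_R$, and compute the connected components. Every solution keeps each component together, so fewer than $a$ components means that there is no solution. Otherwise, any grouping of the components into exactly $a$ clusters is a solution.

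*Case (T2).* The constraints form a linear system over $\mathbb F_2$ or $\mathbb F_3$. As in [Bodirsky et al. 2012], try every choice of $a$ points, assign them the labels $1,\dots,a$, and apply Gaussian elimination.

*Case (T3).* Given a solution with at least two clusters, rename its labels so that $1$ and $3$ both occur, and apply $\chi$. The result is a solution with exactly two clusters. So the algorithm for (T2) with $a=b=2$ decides the problem.

*Case (T4).* We use propagation, as in [Bodirsky and Kára 2008]. Start with singleton clusters. While some constraint is violated, consider its allowed partitions that coarsen the partition currently induced on its positions. If there are none, report infeasibility. Otherwise, by the Horn property there is a finest one, and we merge clusters as it prescribes.

Each round decreases the number of clusters, and the current clustering always refines every satisfying clustering. A successful run therefore ends with the finest satisfying clustering. Accept if it has at least $a$ clusters.

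We have proved the following.

**Theorem 3.1** *If one of (T1)–(T4) holds, then $\mathrm{Feas}(\Gamma;a,b)$ is in **P**, and a solution can be found in polynomial time when one exists.* ∎

## 4 Feasibility Under Merge-Closed Constraints

### 4.1 Overview

This section shows that all intractability among merge-closed constraints comes from the following types. Each is merge-closed on any number of labels.

$$
\begin{aligned}
\mathrm{Choice}(x;y,z)&=ML(x,y)\vee ML(x,z),\\
\mathrm{Swap}(x,w;y,z)&=\big(ML(x,y)\wedge ML(w,z)\big)\vee\big(ML(x,z)\wedge ML(w,y)\big),\\
\mathrm{Even}(x,w,y,z)&=\mathrm{Swap}(x,w;y,z)\vee\big(ML(x,w)\wedge ML(y,z)\big),\\
\mathrm{NR}_s(x_1,\dots,x_s)&=\textstyle\bigvee_{i<j}ML(x_i,x_j).
\end{aligned}
$$

These relations are familiar in clone theory. Lemma 4.3 is close to the description of partial clones containing all permutations in [Haddad and Rosenberg 1995]. We prove the form we need directly.

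### 4.2 Hardness of the Four Types

**Lemma 4.1** *For every $b\ge a$, the problem $\mathrm{Feas}(\{Q\};a,b)$ is **NP**-hard when*

- *$Q$ is Choice or Swap and $a\ge2$;*
- *$Q$ is Even and $a\ge3$;*
- *$Q$ is $\mathrm{NR}_s$ and $3\le s\le a$.*

**Proof:** By Lemma 2.1(c), it suffices in each case to take $a=b$ as small as permitted.

*Choice.* Given a 3-SAT formula, create points $T$ and $F$, a point for each literal, and a point for each clause. For each variable $v$, impose
$$\mathrm{Choice}(v;T,F),\quad \mathrm{Choice}(\bar v;T,F),\quad \mathrm{Choice}(F;v,\bar v).$$
For each clause $c=\ell_1\vee\ell_2\vee\ell_3$, impose
$$\mathrm{Choice}(c;\ell_1,\ell_2),\quad \mathrm{Choice}(T;c,\ell_3).$$
Every point must be with $T$ or with $F$. So there are two clusters exactly when $T$ and $F$ are apart. In that event the cluster of $T$ contains a literal of every clause and no complementary pair, and the formula is satisfiable.

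Conversely, given a satisfying assignment, put true literals with $T$ and false ones with $F$. Put $c$ with $\ell_1$ if $\ell_1$ is true, and with $\ell_2$ otherwise. All constraints then hold.

*Swap.* $\mathrm{Choice}(x;y,z)$ holds exactly when a fresh point $w$ can be labeled to satisfy $\mathrm{Swap}(x,w;y,z)$. Such a point is always with $y$ or $z$, so it creates no cluster.

*Even.* Similarly, $\mathrm{NR}_3(x,y,z)$ holds exactly when a fresh point $w$ can satisfy $\mathrm{Even}(x,w,y,z)$, and $w$ creates no cluster. Apply Theorem 2.1(c).

*$\mathrm{NR}_s$.* By Theorem 2.1(c) and Lemma 2.1(c), $\mathrm{Feas}(\{\mathrm{NR}_3\};s,s)$ is **NP**-hard. Replace each $\mathrm{NR}_3(x,y,z)$ by the constraints $\mathrm{NR}_s(x,y,z,p_4,\dots,p_s)$ for all choices of points $p_4,\dots,p_s$. With $s$ clusters, three mutually separated points extend to $s$ mutually separated points. So the solutions are unchanged. ∎

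### 4.3 Obtaining One of the Four Types

**Lemma 4.2** *Suppose every type in $\Gamma$ accepts the constant labelings and some $R_2$ is not affine. Then $\Gamma$ defines Swap on two labels.*

**Proof:** Use labels $0,1$ and points $y_{00},y_{01},y_{10},y_{11}$. For all $R\in\Gamma$ and $t,t'\in R_2$, impose $R(y_{t_1t'_1},\dots,y_{t_rt'_r})$. The satisfying labelings are the binary Boolean operations that preserve every $R_2$.

They include the two constants, the two projections and the two negated projections. These six are exactly the labelings satisfying $\mathrm{Swap}(y_{00},y_{11};y_{01},y_{10})$. Each of the other ten operations is $x+y$ or $x\wedge y$, up to negating inputs and output. Together with negation it generates $x+y+z$, so it cannot preserve every $R_2$. ∎

**Lemma 4.3** *Let $3\le k<\infty$. Suppose every type in $\Gamma$ accepts the constant labelings, $\Gamma$ is merge-closed on $k$ labels, and some $R_k$ is not plain. Then on $k$ labels $\Gamma$ defines Choice, Swap, Even, or $\mathrm{NR}_s$ for some $3\le s\le k$.*

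**Proof:** Let $Q\subseteq[k]^s$ be a definable, non-plain relation of least arity. It is merge-closed and contains the constant tuples. It has no tuple with distinct entries, since it would then be all of $[k]^s$.

For a pair $e=\{i,j\}$ of positions, identifying $x_i$ with $x_j$ gives a definable relation of smaller arity, which is plain. Hence
$$\{t\in Q:t_i=t_j\}=\langle\pi_e\rangle$$
for a partition $\pi_e$ that joins $e$. Let $M$ be the set of minimal partitions among the $\pi_e$. Then $Q=\bigcup_{\pi\in M}\langle\pi\rangle$, and $|M|\ge2$.

Write $\sigma+e$ for the partition obtained from $\sigma$ by merging the blocks that meet $e$. For $\sigma\in M$ we have $\langle\sigma+e\rangle\subseteq\langle\pi_e\rangle$, so
$$\pi_e\le\sigma+e. \tag{1}$$
If $\pi\in M$ joins $e$, then (1) and minimality give $\pi_e=\pi$. Thus no pair is joined by two members of $M$.

Take distinct $\pi,\sigma\in M$ and a pair $e$ joined by $\pi$. The ends of $e$ lie in different blocks $A,B$ of $\sigma$, and $\pi\le\sigma+e$. So every pair joined by $\pi$ has one end in $A$ and the other in $B$. It follows that the blocks of $\pi$ have size at most two. The same holds for $\sigma$ by symmetry. Hence $|A|,|B|\le2$, and $\pi$ joins at most two pairs.

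**Case 1:** Some $\pi\in M$ joins two pairs.

For each other $\sigma\in M$, the blocks $A$ and $B$ are then pairs covering the same four positions, and $\sigma$ joins no further pair. So $M$ consists of two or three perfect matchings of these positions. Any other positions are unconstrained and can be identified with one of the four. We obtain Swap or Even.

**Case 2:** Every member of $M$ joins one pair.

Then $Q$ is the disjunction of ML over the edges of a graph $H$ on $[s]$ with at least two edges. If $H$ is complete, then $Q=\mathrm{NR}_s$ with $s\ge3$. Also $s\le k$, because $Q\ne[k]^s$.

Otherwise let $e$ be a non-edge. Regard each edge as the partition joining just that pair. Some edge $g$ satisfies $g\le\pi_e$, so (1) gives
$$g+e\le\pi_e\le g'+e$$
for every edge $g'$. The outer partitions both have $s-2$ blocks and are therefore equal. For $g'\ne g$, this forces $e,g,g'$ to form a triangle. Thus $H$ has exactly two edges, and they are adjacent. Identifying any unconstrained positions as before gives Choice. ∎

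Lemmas 2.1(a) and 4.1–4.3 give the result of this section.

**Theorem 4.1** *Suppose every type in $\Gamma$ accepts the constant labelings and $\Gamma$ is merge-closed on $k$ labels. Then $\mathrm{Feas}(\Gamma;k,k)$ is **NP**-complete if $k=2$ and some $R_2$ is not affine, or if $k\ge3$ and some $R_k$ is not plain.* ∎

## 5 Feasibility Under Arbitrary Instance Level Constraints

### 5.1 Overview

Our main result is the following.

**Theorem 5.1** *For every finite set $\Gamma$ of types and all bounds $a\le b$, the problem $\mathrm{Feas}(\Gamma;a,b)$ is in **P** if one of (T1)–(T4) holds. Otherwise it is **NP**-complete.*

The proof is organized around one number $\rho$, the largest number of values taken by a non-injective map that preserves $\Gamma$. If $\rho\ge a$, every solution can be collapsed to $a$ clusters, and Section 4 applies. If $\rho<a$, the preserving maps themselves form a constraint from which we build the reduction.

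Encoding preserving maps as a constraint is the standard indicator construction [Jeavons et al. 1996], which also underlies Lemma 4.2. The structure of such maps in the presence of all permutations is studied in [Haddad and Rosenberg 1994, Bodirsky et al. 2010]. Collapsing to finitely many labels is also used in [Osipov and Wahlström 2023].

### 5.2 Folds

Assume $b\ge2$, and let $r$ be the largest arity in $\Gamma$. Put $q=b$ if $b$ is finite, and $q=\max\{r^2,a+1,5\}$ otherwise. Define
$$E(y_1,\dots,y_q)=\bigwedge_{R\in\Gamma}\ \bigwedge_{t\in R_q}R(y_{t_1},y_{t_2},\dots).$$
Then $E_b$ is the set of maps $[q]\to[b]$ that preserve $\Gamma$. It contains every injection and is invariant under permutations of positions.

A **fold** is a non-injective member of $E_b$, and its **rank** is its number of values. Let $\rho$ be the largest rank of a fold, or $0$ if there is none. Thus $\rho\le q-1$.

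**Lemma 5.1** *Every fold $h$ extends to a map $[b]\to[b]$ that preserves $\Gamma$ and has the same image.*

**Proof:** Only $b=\infty$ needs an argument. Suppose a fiber $U$ of $h$ has at least $r$ elements. Send every label above $q$ to the value of $h$ on $U$. Given $t\in R_\infty$, rename its labels above $q$ injectively to elements of $U$ that $t$ does not use. This gives $t'\in R_q$ with $h\circ t=h\circ t'\in R_\infty$.

Otherwise $h$ has more than $r$ fibers. Any $t\in R_\infty$ can then be renamed into $[q]$ so that $h$ merges any two chosen clusters and no others. So $\Gamma$ is merge-closed, and every map preserves it. ∎

**Lemma 5.2** *Consider a labeling by $[b]$ with $m$ clusters that satisfies a collection of $\Gamma$-constraints and ML constraints.*

(a) *If $m\le\rho+1$, merging any two clusters gives a satisfying labeling.*

(b) *Given $j$ points in different clusters, where $1\le j\le\rho$, some satisfying labeling has exactly $j$ clusters and keeps these points apart.*

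**Proof:** Both statements are vacuous if $\rho=0$. Let $h$ be a fold of rank $\rho$, extended by Lemma 5.1.

For (a), rename the two chosen labels into one fiber of $h$, and the other $m-2\le\rho-1$ labels into distinct other fibers. Then apply $h$.

For (b), rename the labels of the given points into distinct fibers and apply $h$. At most $\rho$ clusters remain. By (a), those containing none of the given points can be merged into the others. ∎

### 5.3 Types That Reject a Single Cluster

This case follows from known results. We include it because Section 5.4 also uses it.

**Lemma 5.3** *Suppose some type in $\Gamma$ rejects the constant labelings. If $b=2$, assume that (T2) fails. If $b=\infty$, assume that (T4) fails. Then $\mathrm{Feas}(\Gamma;a,b)$ is **NP**-hard.*

**Proof:** By Lemma 2.1(b), we may take $a=1$. For $b=\infty$, apply Theorem 2.1(b).

For $3\le b<\infty$, Lemma 5.2(b) with $j=1$ shows that there is no fold. So $E$ requires $b$ different labels. Given a graph, impose $E$ on the ends of each edge together with $b-2$ fresh points. The instance is feasible exactly when the graph is $b$-colorable.

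For $b=2$, each $R_2$ is closed under negation. Closure under a constant, $\wedge$ or $\vee$ would therefore put a constant tuple in every $R_2$. Closure under majority would make every $R_2$ affine, since
$$x+y+z=\mathrm{maj}\big(\neg\,\mathrm{maj}(x,y,z),\ z,\ \mathrm{maj}(x,y,\neg z)\big).$$
Theorem 2.1(a) now applies. ∎

### 5.4 The Case Where All Folds Are Constant

The next reduction links all points to one pair, so that either this pair is separated or the whole instance is one cluster. The idea of such a global gadget appears in [Chen 2014, Chen 2020].

**Lemma 5.4** *If $\rho=1$, $a\ge2$, $b\ge4$ and (T4) fails, then $\mathrm{Feas}(\Gamma;a,b)$ is **NP**-hard.*

**Proof:** Here $E$ says that its $q$ arguments are all together or all apart. By Lemma 5.3, $\mathrm{Feas}(\Gamma\cup\{CL\};1,b)$ is **NP**-hard. Take an instance $I$ of it. We may assume that every point occurs in a CL constraint, by giving each point a fresh CL partner.

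Form $I'$ by adding two points $z_1,z_2$ and replacing each $CL(x,y)$ as follows. Take fresh points $u,v,w$ and the five triples
$$(z_1,z_2,u),\quad(z_1,u,v),\quad(u,v,x),\quad(v,x,w),\quad(x,w,y).$$
Pad each triple with $q-3$ fresh points and impose $E$ on it.

**Part 1:** Suppose $I'$ has a solution. Consecutive triples share two points. So if $z_1$ and $z_2$ are together, every point is with them, which contradicts $a\ge2$. Hence they are apart, and every $E$-constraint has distinct labels. All the replaced CL constraints hold, so $I$ has a solution.

**Part 2:** Suppose $I$ has a solution. Give $z_1,z_2$ different labels. In each gadget, choose the labels of $u,v,w$ in turn so that
$$u\notin\{z_1,z_2,x\},\qquad v\notin\{z_1,u,x\},\qquad w\notin\{v,x,y\}.$$
This is possible because $b\ge4$. Each triple now has distinct labels, and the padding extends them to $q$ distinct labels. Since $a\le q\le b$, this solves $I'$. ∎

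### 5.5 Linear Equations on Three and Four Labels

**Lemma 5.5** *Let $b\in\{3,4\}$ and $a\ge b-1$. Identify $[b]$ with $G=\mathbb Z_3$ or $G=\mathbb Z_2^2$. Suppose $E_b=\{y:y_1+\dots+y_b=0\}$ and some $R_b$ is not affine. Then $\mathrm{Feas}(\Gamma;a,b)$ is **NP**-hard.*

**Proof:** The values of any affine map $G\to G$, counted with multiplicity, sum to zero. So every such map preserves $\Gamma$. In particular, $R_b$ contains $0$ and is closed under adding a constant tuple and under applying a linear map coordinatewise. We use the same symbol for a point and its label.

*Step 1: Auxiliary points.* We can force a fresh point $w$ to equal $x-y+z$. For $b=4$, use $E(x,y,z,w)$. For $b=3$, use $E(x,z,p)\wedge E(p,y,w)$ with $p$ fresh.

By repetition, for fixed integer vectors $u,v$ we can create points with labels $z+u_i(x-z)+v_i(y-z)$. Imposing $R$ on them expresses the condition
$$Q_{u,v}(z,x,y):\qquad (x-z)u+(y-z)v\in R_b .$$
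Every auxiliary label is uniquely determined and lies in the affine span of $x,y,z$.

*Step 2: Expressing Choice or $\mathrm{NR}_3$.* Let $b=3$. Since $R_b$ is not affine, there are $u,v\in R_b$ with $u+v\notin R_b$. The condition $Q_{u,v}\wedge Q_{u,-v}$ holds if $x=z$ or $y=z$. Otherwise one of its two tuples is $\pm(u+v)$, and it fails. So it is $\mathrm{Choice}(z;x,y)$.

Let $b=4$, and let $e_1,e_2$ be a basis of $G$. Let $C$ be the set of vectors $u$ over $\mathbb F_2$ with $e_1u\in R_b$. Applying linear maps shows that $\xi u\in R_b$ for all $u\in C$ and $\xi\in G$. It also shows that every member of $R_b$ has the form $e_1u+e_2v$ with $u,v\in C$.

Suppose some $u,v\in C$ have $u+v\notin C$. For nonzero $\xi,\eta\in G$, some linear map sends both to $e_1$, so $\xi u+\eta v\notin R_b$. Thus $Q_{u,v}$ is $\mathrm{Choice}(z;x,y)$.

Otherwise $C$ is a subspace. As $R_b$ is not affine, some $u,v\in C$ have $e_1u+e_2v\notin R_b$. Then $\xi u+\eta v\in R_b$ exactly when $\xi,\eta$ are linearly dependent, that is, when $\xi=0$, $\eta=0$ or $\xi=\eta$. Thus $Q_{u,v}$ is $\mathrm{NR}_3(z,x,y)$.

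*Step 3: Counting clusters.* Let $Q$ be the type obtained in Step 2. By Lemma 4.1, $\mathrm{Feas}(\{Q\};b-1,b)$ is **NP**-hard. Given an instance, express its constraints as above. In addition, complete every $(b-1)$-tuple of original points to an $E$-constraint with one fresh point.

The satisfying labelings of the new instance are the unique extensions of those of the original. If the original points use at least $b-1$ labels, the added $E$-constraints make all $b$ labels occur. If they use at most $b-2$ labels, these labels form an affine subspace of $G$. The extension then uses no new label and has fewer than $a$ clusters. So the two instances have the same answer. ∎

### 5.6 The Case of Folds of Intermediate Rank

**Lemma 5.6** *Suppose $2\le\rho\le q-2$ and $\rho<a$. Then either $\mathrm{Feas}(\Gamma;a,b)$ is **NP**-hard, or $b=4$ and $E_4=\{y:y_1+y_2+y_3+y_4=0\}$ over $\mathbb Z_2^2$.*

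**Proof:** Let $P=E\wedge ML(y_1,y_2)$. Every member of $P_b$ is a fold and so has at most $\rho$ labels. By Lemma 5.2(a), $P$ is merge-closed on $b$ labels. Permuting the positions of a fold of rank $\rho$ gives a member of $P_b$, so $P$ also accepts the constant labelings.

Note that $a\ge3$. If $P_a$ is not plain, Theorem 4.1 and Lemma 2.1(a),(c) give **NP**-hardness.

Suppose instead that $P_a=\langle\pi\rangle$. Since $a>\rho$, the partition $\pi$ has at most $\rho$ blocks. Every fold of rank $\rho$ that joins positions $1$ and $2$ therefore induces exactly $\pi$. Such a fold exists, so $\pi$ has $\rho$ blocks. Since folds are invariant under permutations of positions, we obtain:

> (∗) If a permutation of positions takes $\pi$ to a partition that joins $1$ and $2$, then it fixes $\pi$.

In particular, all permutations of $\{3,\dots,q\}$ fix $\pi$. So these positions all lie in the block of $1$, or are all singletons, or form one separate block. The first two possibilities give $1$ and $q-1$ blocks, which are excluded. Hence $\pi=\{\{1,2\},\{3,\dots,q\}\}$ and $\rho=2$.

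We have $q\ge4$. Applying (∗) to the permutation $(1\,3)(2\,4)$ gives $q=4$, and so $b=4$. Every fold of rank two can be permuted to join $1$ and $2$, so it has two fibers of size two. Thus $E_4$ consists of the constant tuples, the tuples with two labels used twice each, and the tuples with distinct entries. These are exactly the tuples with sum zero. ∎

### 5.7 Proof of Theorem 5.1

Theorem 3.1 gives the first statement. Suppose that (T1)–(T4) all fail. Then $b\ge2$, since (T1) holds when $b=1$.

By Lemma 5.3, we may assume that every type accepts the constant labelings. Then $\rho\ge1$. Also $a\ge2$, since otherwise (T1) holds.

**Case 1:** $\rho\ge a$, or $b$ is finite and $\rho=b-1$.

By Lemma 5.2(a), $\Gamma$ is merge-closed on $a$ labels. Moreover, $\mathrm{Feas}(\Gamma;a,b)$ and $\mathrm{Feas}(\Gamma;a,a)$ have the same yes-instances. This follows from Lemma 5.2(b) if $\rho\ge a$, and otherwise $a=b$. It remains to check the last hypothesis of Theorem 4.1 for $k=a$.

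Let $a\ge3$, and suppose every $R_a$ is plain. Two positions separated by a member of $R_b$ are also separated by a member of $R_a$. This is trivial if $a=b$, and otherwise follows from Lemma 5.2(b) with $j=2$. Hence $R_a=\langle\pi_R\rangle$ for all $R$. This is (T1), a contradiction.

Let $a=2$, and suppose every $R_2$ is affine. Since (T2) fails, $b>2$, and so $\rho\ge2$. By Lemmas 5.1 and 5.2(a), some map $g$ from $[b]$ onto two labels preserves $\Gamma$. After permuting its domain, we may assume $g(1)\ne g(2)$. Let $g'$ be $g$ composed with the transposition of $1$ and $2$ in the domain.

Regard the two values of $g$ as $\mathbb F_2$. Each $R_2$ is affine and contains $0$, so it is closed under addition. Hence $g+g'$ preserves $\Gamma$. This map is the indicator function of $\{1,2\}$, so (T3) holds, a contradiction.

In the remaining cases, $\rho<a$ and $\rho\le q-2$. For $b=\infty$, the second inequality follows from $q\ge a+1$.

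**Case 2:** $\rho=1$.

Here $b\ge3$. If $b\ge4$, apply Lemma 5.4. If $b=3$, then $E_3$ consists of the constant triples and the triples with distinct entries. These are the triples with sum zero in $\mathbb Z_3$. Since (T2) fails and $a\ge2$, Lemma 5.5 applies.

**Case 3:** $\rho\ge2$.

Apply Lemma 5.6. In its exceptional case, $b=4$, $a\ge3$ and (T2) fails, so Lemma 5.5 applies. ∎

### 5.8 Exact Bounds and Bounds Given in the Input

Taking $a=b=k$ gives the following.

**Corollary 5.1** *Feasibility with exactly $k$ clusters is in **P** if every $R_k$ is plain, or if $k\in\{2,3,4\}$ and every $R_k$ is affine. Otherwise it is **NP**-complete.* ∎

The complexity need not be monotone in $k$. Consider the type "four points satisfy Even or are all apart". It is affine for $k=2$ and $k=4$, equals Even for $k=3$, and is not plain for $k\ge5$. So it is easy for two or four clusters, and hard for three clusters and for five or more.

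**Corollary 5.2** *Let $\Gamma$ be a finite set of satisfiable types. Each problem below is in **P** under the stated condition and is **NP**-complete otherwise.*

(a) *Both bounds are in the input: every type is a conjunction of ML constraints.*

(b) *The lower bound is in the input and there is no upper bound: every type is Horn.*

(c) *The upper bound is in the input and there is no lower bound: every type accepts the constant labelings.*

**Proof:** The algorithms for (T1) and (T4) run in polynomial time when $a$ is in the input. They solve (a) and (b). In (c), one cluster is always a solution.

For hardness, let $k=\max\{r,5\}$, where $r$ is the largest arity. Apply Theorem 5.1 with the bounds $(k,k)$, $(k,\infty)$ and $(1,k)$ respectively. Conditions (T2) and (T3) cannot hold, and (T4) can hold only in (b). For $a=k\ge r$, condition (T1) says that every type is a conjunction of ML constraints, and such types are Horn. For $a=1$, it says that every type accepts the constant labelings. ∎

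## 6 Combinations With Cluster Level Constraints

We now consider the two constraints introduced by Davidson and Ravi. An instance also specifies symmetric distances between its points.

The **$\delta$-constraint** keeps points at distance less than $\delta$ in one cluster. It is a conjunction of ML constraints [Davidson and Ravi 2007]. By Lemma 2.1(a), adding it changes none of the classifications above.

The **$\epsilon$-constraint** allows a point to share a cluster with other points only if one of them is within distance $\epsilon$ of it.

**Theorem 6.1** *Let $\Gamma$ be a finite set of types containing ML. The problem $\mathrm{Feas}(\Gamma;a,b)$ with an additional $\epsilon$-constraint is in **P** if $a=1$ and $\Gamma$ is merge-closed on $b$ labels. Otherwise it is **NP**-complete, even when the points are distinct integers on a line and $\epsilon=1$.*

**Proof:**

**Part 1:** Suppose $a=1$ and $\Gamma$ is merge-closed on $b$ labels. We extend the algorithm of [Davidson and Ravi 2007] for $\Gamma=\{ML\}$. Make a singleton of each point that has no other point within distance $\epsilon$, and put all remaining points in one cluster. This clustering satisfies the $\epsilon$-constraint and coarsens every clustering that does. So if any solution exists, this one is a solution, and it suffices to test it.

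**Part 2:** For hardness, we first give a simulation. Consider an instance with $\Gamma$-constraints and Choice constraints. Let $Z$ be a set of its points that occur in no Choice constraint and are required to be singleton clusters. Place the following groups on the integers, with distance at least two between groups.

- For each point of $Z$, place one copy of it.
- For each other point, place two copies at consecutive integers.
- For each $\mathrm{Choice}(x;y,z)$, place copies of $y,y,x,z,z$, in this order, at five consecutive integers.

Must-link all copies of each point. Impose the $\Gamma$-constraints on one designated copy of each point, and set $\epsilon=1$.

The clusterings that satisfy the must-links correspond to clusterings of the original points, with the same number of clusters. A copy of a point of $Z$ has no neighbor, so the $\epsilon$-constraint makes it a singleton. No other copy is a singleton. Each of them has a must-linked neighbor, except possibly the middle copy in a group of five. For that copy, the $\epsilon$-constraint says exactly that $x$ is with $y$ or with $z$. So the two instances are equivalent.

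If $a\ge2$, take $Z=\emptyset$ and apply Lemma 4.1.

If $a=1$ and $\Gamma$ is not merge-closed on $b$ labels, there are $R\in\Gamma$ and $t\in R_b$ with labels $1,\dots,m$ such that merging labels $1$ and $2$ violates $R$. Take the Choice instance built from a 3-SAT formula in Lemma 4.1. Put $z_1=T$ and $z_2=F$, add new points $Z=\{z_3,\dots,z_m\}$, and impose $R(z_{t_1},z_{t_2},\dots)$.

When the points of $Z$ are singletons, this constraint holds exactly when $T$ and $F$ are apart. There are then $m\le b$ clusters. So the instance is feasible exactly when the formula is satisfiable. ∎

In particular, the ML and $\epsilon$ combination is **NP**-complete on a line for all fixed bounds with $a\ge2$.

## 7 Summary and Conclusions

We determined the complexity of feasibility for every finite collection of Boolean combinations of ML and CL constraints and all bounds on the number of clusters. Three methods cover the tractable cases: connected components, Gaussian elimination and Horn propagation. All other cases are **NP**-complete. When ML and $\epsilon$ constraints are both available, the only tractable case is that of merge-closed constraints with no lower bound.

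The results show that the hardness theorems of Davidson and Ravi for CNF-ML constraints and for ML with $\epsilon$ already hold for two clusters. Their efficient choice-set algorithms are consistent with this, because those algorithms require one clause per point and a symmetry between the clauses. Our classification concerns the permitted types of constraints. Classifying restrictions on how constraints may overlap is a separate question.
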